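\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\conv}{conv}

\title{Consistency of the Set-Membership Estimator:\\ A Counterexample and an Elementary Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose one trajectory of a switched linear system is observed, and the noise is known to fill a compact convex set. Do all matrices that explain the data from one mode converge to the true matrix? A theorem of Hespanhol and Aswani says that they do, whatever the dynamics. We show that this theorem is false as stated, so it has no proof at full strength: it fails for $X_{t+1}=4X_t+w_t$ with noise uniform on a square. We then give short, elementary proofs of its conclusion under any one of several extra hypotheses. It holds for all dynamics if the noise set is strictly convex. It holds for all noise sets if the measured states do not escape to infinity, if the joint spectral radius is at most one, or if every mode has gain below two. The constant two cannot be increased.
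\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{B}{ounded} noise allows models to be refuted outright. The set-membership estimator discards every dynamics matrix whose residuals leave the known noise set, and it returns one of the survivors. It is natural to hope that this identifies unstable systems on which least squares fails.

The main result of Hespanhol and Aswani \cite[Thm.~1]{HA} asserts that it does. It claims strong consistency for switched linear systems with arbitrary modes, an arbitrary switching sequence, and any compact convex noise set with interior on which the noise density is positive. Our purpose was to simplify its proof. The statement turns out to need an additional hypothesis, and so we disprove it and then prove a corrected version.

\subsection{Linear System Identification}

Ordinary least squares (OLS) is inconsistent when an explosive eigenvalue has several independent eigenvectors \cite{Nielsen,PM}. The state then escapes in a random direction, and its transverse component is a weighted sum of present and future noise. Our counterexample uses this known representation. Overcoming this inconsistency from a single trajectory is described as an open problem in the recent work \cite{Brandle}.

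For the set-membership estimator, Bai, Cho and Tempo \cite{BCT} proved almost sure convergence under a tight noise bound and persistent excitation. Lu, Cannon and Koksal-Rivet \cite{LCK} treated constrained control systems. Li et al.\ \cite{Li} obtained rates when the noise set is a cube, and Xu and Li \cite{XL} extended these to convex sets. The results in \cite{LCK,Li,XL} assume bounded states. As in all these works, we use the idea that noise near the boundary of its support gives an almost tight constraint. The argument of \cite{HA}, which is meant to cover unbounded states, compactifies the space of matrices and follows Wald \cite{Wald}.

\subsection{Contributions}

Theorem~\ref{thm:false} refutes Theorem~1 and Corollary~1 of \cite{HA} with a two-dimensional system that has no switching. To our knowledge this failure has not been noted before.

Theorem~\ref{thm:main} and Corollary~\ref{cor:gain} recover the conclusion of \cite{HA} under each of the hypotheses listed in the abstract. They allow nonsequential measurements and, in two of the cases, exponentially growing states. The proofs need no compactification, volume estimates or covering nets. Unbounded states are handled by one observation: if a change in the noise can be cancelled by later noise, then making that change or not is a fair coin toss that leaves the rest of the trajectory alone. Linear dependence of $d+1$ vectors in $\R^d$ then does the rest, however large those vectors are.

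Two ingredients of this argument are borrowed. Extracting a coin toss from a distribution is a standard device (see, e.g., \cite{AGKW}), and the use of random signs to place a point in a convex hull goes back to Wendel \cite{Wendel}. Unlike \cite{Li,XL}, we obtain no rates.

\subsection{Outline}

Notation is in Sect.~\ref{sec:not} and the model is in Sect.~\ref{sec:setup}. Sect.~\ref{sec:main} contains the counterexample and the corrected theorem. Sect.~\ref{sec:ex} examines the least-squares loss and feedback switching.

\section{Notation}
\label{sec:not}

The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The $j$th coordinate of $X_t$ is $X_{t,j}$. For sets, $S\pm S'=\{s\pm s':s\in S,\ s'\in S'\}$, while $\intr S$ is the interior and $\conv S$ is the convex hull. A convex set is \emph{strictly convex} if its boundary contains no line segment. A \emph{rational ball} is an open ball with rational center and radius. We identify the signs $\pm$ with the numbers $\pm1$.

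\section{Problem Setup}
\label{sec:setup}

The model is that of \cite{HA}. The observed state $X_t\in\R^d$ obeys
\begin{equation}
\label{eq:sys}
X_{t+1}=A_{\alpha_t}X_t+w_t,
\end{equation}
with unknown matrices $A_1,\dots,A_q$ and an arbitrary fixed switching sequence $\alpha_t\in\{1,\dots,q\}$. The $w_t$ are i.i.d.\ and independent of $X_0$. They take values in a known compact convex set $\bW$ with nonempty interior, and they have a density that is positive on $\bW$. In \cite{HA} the noise also has mean zero and a density bounded away from zero. Our counterexample has both properties, and our positive results need neither.

Fix a mode $p$ for which $\cT=\{t:\alpha_t=p\}$ is infinite, and put $A_0=A_p$. The task is to estimate $A_0$ from the pairs $(X_t,X_{t+1})$ with $t\in\cT_n$, where $\cT_n$ consists of the first $n$ elements of $\cT$.

\section{Estimator and Consistency Proof}
\label{sec:main}

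\subsection{Set-Membership Estimator}

A matrix $A$ is \emph{feasible} if $X_{t+1}-AX_t\in\bW$ for all $t\in\cT_n$. The estimator $\widehat A_n$ is any feasible matrix. Theorem~1 of \cite{HA} claims that $\widehat A_n\to A_0$ almost surely (a.s.). Corollary~1 there specializes this to feasible matrices that minimize a continuous loss.

The errors $D=A_0-A$ of the feasible matrices form the set
\[
\bC_n=\{D: w_t+DX_t\in\bW\ \text{for all }t\in\cT_n\}.
\]
Let $\bC=\bigcap_n\bC_n$.

\begin{lemma}
\label{lem:red}
If $\bC=\{0\}$, then $\sup_{D\in\bC_n}\|D\|\to0$.
\end{lemma}

\begin{proof}
For $\epsilon>0$, the compact sets $\bC_n\cap\{\|D\|=\epsilon\}$ decrease to the empty set, so they are eventually empty. Since $\bC_n$ is convex and contains $0$, it then lies in $\{\|D\|<\epsilon\}$.
\end{proof}

The formulation in \cite{HA} also admits a point at infinity in each direction $M\neq0$. Such a point is feasible only if $MX_t=0$ for all $t\in\cT_n$, in which case $\bC_n$ contains the line $\R M$. These points therefore play no role once $\bC_n$ is bounded.

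\subsection{Failure of Local Identifiability}

\begin{theorem}
\label{thm:false}
Let $a>2$, and consider $X_{t+1}=aX_t+w_t$ in $\R^2$, with $w_t$ uniform on $\bW=[-1,1]^2$ and $X_0=(0,\frac{2}{a-2})$. On every sample path there is a number $r$ with $|r|\le1-2/a$ such that
\[
B(r)=\begin{bmatrix}0&ar\\0&a\end{bmatrix}
\]
is feasible for all $n$. Hence the feasible matrix that minimizes the loss $\|A\|_F^2$ converges to $A_0=aI$ on no sample path.
\end{theorem}

\begin{proof}
Put $R_t=\sum_{k\ge0}a^{-k-1}w_{t+k}$ and $Z=X_0+R_0$. The coordinates of $R_t$ are at most $\frac1{a-1}$ in absolute value. Since $R_{t+1}=aR_t-w_t$, we have $X_t+R_t=a^tZ$. The ratio $r=Z_1/Z_2$ satisfies
\[
|r|\le\frac{\frac1{a-1}}{\frac2{a-2}-\frac1{a-1}}=1-\frac2a .
\]
The vector $v=(1,-r)$ is orthogonal to $Z$, so for all $t$
\begin{equation}
\label{eq:strip}
v^\top X_t=-v^\top R_t,\qquad |v^\top X_t|\le\frac{1+|r|}{a-1}.
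\end{equation}
The second coordinate of $X_{t+1}-B(r)X_t$ is $w_{t,2}\in[-1,1]$. The first is
\[
X_{t+1,1}-arX_{t,2}=v^\top X_{t+1}+rw_{t,2},
\]
whose absolute value is at most
\[
\frac{1+|r|}{a-1}+|r|=\frac{1+a|r|}{a-1}\le1 .
\]
Thus $B(r)$ is always feasible. The minimizer therefore satisfies $\|\widehat A_n\|_F^2\le a^2+(a-2)^2<2a^2=\|A_0\|_F^2$ for all $n$.
\end{proof}

The initial state serves only to make failure certain. If $X_0=0$, then $Z$ has support $\bW/(a-1)$. The bound $|r|\le1-2/a$, and with it the failure, then holds with positive probability.

The error in \cite{HA} lies in its Proposition~1, which says that each $A\ne A_0$ has a neighborhood that is a.s.\ excluded by the data. Above, every neighborhood of $B(0)$ contains $B(r)$ with positive probability. The last paragraph of that proposition's proof bounds from below, uniformly in the state, the probability that one measurement excludes a whole neighborhood. However, the residuals of two nearby matrices $A,A'$ differ by $(A-A')X_t$, which need not be small when $X_t$ is large.

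\subsection{Strong Statistical Consistency}

We first treat states that do not escape. We use L\'evy's form of the Borel--Cantelli lemma \cite[Thm.~12.15]{Williams}: if $(\mathcal F_k)$ is a filtration and $G_k\in\mathcal F_k$, then a.s.\ on the event $\sum_k\mathbb P(G_k\mid\mathcal F_{k-1})=\infty$, infinitely many $G_k$ occur.

\begin{proposition}
\label{prop:rec}
Almost surely, if $\liminf_{t\in\cT}\|X_t\|<\infty$ then $\bC=\{0\}$.
\end{proposition}

\begin{proof}
Write $X_t=y_t+w_{t-1}$. The vector $y_t$ is determined by $X_0,w_0,\dots,w_{t-2}$, and the pair $(w_{t-1},w_t)$ is independent of these. Apply L\'evy's lemma to even and odd $t$ separately. It shows that a.s., for all rational balls $O\subset\R^d$ and $U,U'\subset\bW$, if $y_t\in O$ for infinitely many $t\in\cT$, then $(y_t,w_{t-1},w_t)\in O\times U\times U'$ for infinitely many $t\in\cT$.

Under the hypothesis, $(y_t)_{t\in\cT}$ has a limit point $y$. So every $(y,x,w)$ with $x,w\in\bW$ is a limit point of $(y_t,w_{t-1},w_t)_{t\in\cT}$. For $D\in\bC$ this gives
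\[
\bW+D(y+x)\subseteq\bW\quad\text{for all }x\in\bW.
\]
No nonzero translation maps a nonempty bounded set into itself. Hence $D$ vanishes on $y+\bW$, which has interior, and $D=0$.
\end{proof}

Lemma~\ref{lem:red} and Proposition~\ref{prop:rec} are already a complete consistency proof for bounded states. For escaping states, we need to describe the perturbations that later noise can cancel. Let
\[
\bK=\intr\bW-\intr\bW,
\]
which is a bounded, open, convex and symmetric neighborhood of $0$. Call $e\in\R^d$ \emph{erasable} if there is an $m\ge1$ such that, for all modes $j_1,\dots,j_m$, some $g_1,\dots,g_m\in\bK$ give
\begin{equation}
\label{eq:erase}
e_0=e,\qquad e_k=A_{j_k}e_{k-1}+g_k,\qquad e_m=0 .
\end{equation}
The set $\bE$ of erasable vectors contains $0$. It is open, because $g_m$ can absorb a small change in $e$. It is symmetric and convex, because $\bK$ is and because $m$ can always be increased by appending zeros.

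\begin{proposition}
\label{prop:sign}
Let $U^+,U^-\subset\bW$ be open in $\R^d$, and let $\xi\in\R^d$. Suppose that $2\xi\in\bK$, and that $2A_0\xi+\omega^+-\omega^-\in\bE$ for some $\omega^\pm\in U^\pm$. Then a.s.
\begin{equation}
\label{eq:hull}
\xi\in\conv\{\sigma X_t:\ t\in\cT,\ \sigma=\pm1,\ w_t\in U^\sigma\}.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Two interchangeable noise patterns.} Take $m$ as in (\ref{eq:erase}) for $e=2A_0\xi+\omega^+-\omega^-$. Choose infinitely many $t\in\cT\setminus\{0\}$ that have the same word $(\alpha_{t+1},\dots,\alpha_{t+m})$ and disjoint windows $\{t-1,\dots,t+m\}$. Let $g_1,\dots,g_m$ erase $e$ along this word. By the definition of $\bK$, there are $P^\pm\in\intr\bW\times U^\pm\times(\intr\bW)^m$ with
\[
P^+-P^-=(2\xi,\ \omega^+-\omega^-,\ g_1,\dots,g_m).
\]
Adding this difference to the noise in the window of $t$ changes $X_t$ by $2\xi$ and $X_{t+1}$ by $e$. It leaves $X_{t+m+1}$ and all later states unchanged.

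\emph{A coin chooses between them.} Let $F$ be the density of the noise in one window. Define $\phi(z)=\min\{F(P^++z),F(P^-+z)\}$ on a small ball around $0$, and $\phi=0$ elsewhere. Take the ball so small that $P^\pm+z$ stays in $\intr\bW\times U^\pm\times(\intr\bW)^m$. Then $c=\int\phi>0$ and
\[
F(x)\ge\tfrac12\phi(x-P^+)+\tfrac12\phi(x-P^-).
\]
We may therefore generate the noise in each window, independently, as follows. With probability $c$ the time $t$ is \emph{marked}, and the noise is $P^{\sigma_t}+z_t$, where $z_t$ has density $\phi/c$ and $\sigma_t$ is an independent fair sign. Otherwise the noise is drawn from the remaining part of $F$, normalized. A.s.\ infinitely many times are marked.

Condition on everything except the signs, which remain independent and fair. By the first step and linearity, each marked $t$ has
\[
w_t\in U^{\sigma_t},\qquad X_t=b_t+\sigma_t\xi,
\]
where $b_t$ does not depend on any of the signs.

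\emph{Linear dependence.} Split the marked times into groups of $d+1$. In each group choose numbers $\lambda_t$ with $\sum\lambda_tb_t=0$ and $\sum|\lambda_t|=1$. With probability at least $2^{-d-1}$, independently across groups, $|\lambda_t|\sigma_t=\lambda_t$ throughout the group. So a.s.\ this happens in some group, and there
\[
\sum|\lambda_t|\,\sigma_tX_t=\sum\lambda_tb_t+\sum|\lambda_t|\,\xi=\xi.\qedhere
\]
\end{proof}

We can now state and prove the corrected theorem.

\begin{theorem}
\label{thm:main}
In the setup of Sect.~\ref{sec:setup}, assume any one of the following:
\begin{itemize}
\item[(a)] $\liminf_{t\in\cT}\|X_t\|<\infty$ a.s.;
\item[(b)] $\bW$ is strictly convex;
\item[(c)] $\bW-\bW\subseteq\bE$.
\end{itemize}
Then $\sup_{D\in\bC_n}\|D\|\to0$ a.s. In particular, $\widehat A_n\to A_0$ a.s.\ for every choice of feasible $\widehat A_n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red} it suffices to show that $\bC=\{0\}$ a.s. Case (a) is Proposition~\ref{prop:rec}. In the other cases we apply Proposition~\ref{prop:sign} to a countable family of triples $(U^+,U^-,\xi)$ fixed in advance, so that one null set serves for all $D$. Let $h(u)=\max_{w\in\bW}u^\top w$.

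(b) Let $U^+=U^-$ range over the rational balls in $\bW$, with $\omega^+=\omega^-$. Let $\xi$ range over a basis of vectors so short that $2\xi\in\bK$ and $2A_0\xi\in\bE$.

Take $D\in\bC$. If $D$ were invertible, then $(X_t)_{t\in\cT}$ would stay in the bounded set $D^{-1}(\bW-\bW)$, and Proposition~\ref{prop:rec} would give $D=0$, which is absurd. So $u^\top D=0$ for some $u\neq0$. By strict convexity, the compact caps
\[
\{w\in\bW:u^\top w\ge h(u)-\eta\}
\]
decrease to a single point as $\eta\downarrow0$. Given $\epsilon>0$, choose a cap of diameter at most $\epsilon$ and a rational ball $U$ inside it. If $t\in\cT$ and $w_t\in U$, then $w_t$ and $w_t+DX_t$ both lie in this cap, so $\|DX_t\|\le\epsilon$. By (\ref{eq:hull}), $\|D\xi\|\le\epsilon$. Since $\epsilon$ is arbitrary, $D$ vanishes on a basis.

(c) Since $\bW-\bW$ is compact and $\bE$ is open, there is a basis of vectors $\xi$ so short that $2\xi\in\bK$ and $2A_0\xi+\bW-\bW\subset\bE$. For rational $u$ and rational $\eta>0$, use the nonempty open sets
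\[
U^\sigma=\{w\in\intr\bW:\sigma u^\top w>h(\sigma u)-\eta\}.
\]
Take $D\in\bC$. If $t\in\cT$ and $w_t\in U^\sigma$, then
\[
u^\top D(\sigma X_t)\le h(\sigma u)-\sigma u^\top w_t<\eta .
\]
By (\ref{eq:hull}), $u^\top D\xi<\eta$. This holds for all rational $u$ and $\eta>0$, so again $D$ vanishes on a basis.
\end{proof}

Case (b) places no restriction on the dynamics. It covers ellipsoidal noise sets and all scalar systems. Case (c) is a null-controllability condition, for which we give two explicit criteria. Let $\|\cdot\|_{\bW}$ denote the norm with open unit ball $\bK$ and closed unit ball $\bW-\bW$. We call the induced operator norm the \emph{gain}. When $\bW$ is a cube, the gain is the largest absolute row sum.

\begin{corollary}
\label{cor:gain}
The conclusion of Theorem~\ref{thm:main} holds for any $\bW$ if either
\begin{itemize}
\item[(i)] $\|A_j\|_{\bW}<2$ for all $j$, or
\item[(ii)] the joint spectral radius is at most one, that is,
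\[
\lim_{m\to\infty}\ \max_{j_1,\dots,j_m}\|A_{j_m}\cdots A_{j_1}\|^{1/m}\le1.
\]
\end{itemize}
\end{corollary}

\begin{proof}
We verify (c). By (\ref{eq:erase}) and the symmetry of $\bK$,
\begin{equation}
\label{eq:step}
A_je\in\bE+\bK\ \text{ for all }j\quad\Longrightarrow\quad e\in\bE.
\end{equation}

(i) Let $a\in(1,2)$ bound the gains. Unless $\bE=\R^d$, there is a largest $s>0$ with $s\bK\subseteq\bE$. By (\ref{eq:step}), $\frac{s+1}{a}\bK\subseteq\bE$. Hence $s\ge\frac1{a-1}>1$.

(ii) Write $\bE=\{\nu<1\}$ for a seminorm $\nu$. Then $\bE$ is the sum of the subspace $\{\nu=0\}$ and a bounded set, so $(1+\eta)\bE\subseteq\bE+\bK$ for some $\eta>0$. By (\ref{eq:step}) and homogeneity, every $e$ has a $j$ with $\nu(A_je)\ge(1+\eta)\nu(e)$. Iterating this contradicts (ii) unless $\nu\equiv0$. So $\bE=\R^d$.
\end{proof}

For a single mode, the controllability fact in (ii) is classical \cite{Sontag}. By Theorem~\ref{thm:false}, the constant $2$ in (i) cannot be replaced by any larger number.

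\section{Examples}
\label{sec:ex}

\subsection{Comparison to OLS}

The first experiment in \cite{HA} uses a cube and a matrix of gain $1.1$ for which OLS is inconsistent. Corollary~\ref{cor:gain}(i) proves the convergence observed there. That experiment selects the feasible matrix with the smallest sum of squared residuals. We now show that this selection also fails at larger gain.

Take $a=4$ in Theorem~\ref{thm:false}, so that $|r|\le\frac12$ and $|v^\top X_t|\le\frac12$. The loss and the constraints separate by rows. Write the first row as $(4,0)-\beta v^\top-\gamma(0,1)$. Its residual is
\[
w_{t,1}+\beta v^\top X_t+\gamma X_{t,2}.
\]
The choice $(\beta,\gamma)=(1,0)$ is feasible, since it lies between the first rows of $A_0$ and $B(r)$. By (\ref{eq:strip}) and the ergodic theorem for the second moments of $(w_t,R_t)$, its mean squared residual tends a.s.\ to
\[
\tfrac13-\tfrac16+\tfrac{1+r^2}{45}\le\tfrac7{36}.
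\]
Now consider any feasible row with $|\beta|\le\frac14$. Its last constraint gives $|\gamma X_{n-1,2}|\le3$. Since $X_{t+1,2}\ge3X_{t,2}\ge3$, we get $\sum_{t<n}(\gamma X_{t,2})^2\le11$. By the triangle inequality, its root mean squared residual is at least $\frac1{\sqrt3}-\frac18-o(1)$, uniformly over such rows. This eventually exceeds $\frac{\sqrt7}{6}$ by a fixed margin. Hence a.s.\ the least-squares selection has $|(\widehat A_n)_{11}-4|>\frac14$ for all large $n$.

\subsection{Feedback Switching}

Theorem~\ref{thm:main} concerns switching sequences fixed in advance, and it does not extend to arbitrary feedback. Take $d=1$, $A_1=A_2=0$ and noise uniform on $[-1,1]$. Make the $i$th selection of mode $1$ at the first time $t_i>t_{i-1}$ with $|X_{t_i}|\le2^{-i}$. The $w_{t_i}$ are uniform, so by the Borel--Cantelli lemma $\inf_i2^i(1-|w_{t_i}|)>0$ a.s. Thus $\bC$ contains an interval around $0$. We make no claim about the bandit policy of \cite{HA}, whose analysis there relies on the refuted corollary.

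\section{Conclusion}

The assumptions of \cite{HA} do not make the set-membership estimator consistent. Each hypothesis of Theorem~\ref{thm:main} restores consistency, by an elementary argument. For $A_0=aI$ with $a\ge0$ and uniform noise on a square, consistency holds when $a<2$ and can fail when $a>2$. We have not settled the case $a=2$, nor found a condition that is both necessary and sufficient in general.

\end{document}
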